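# Projected sweeps with a mesh-independent rate for boundary element contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex quadratic problems with node-wise constraints or friction terms, whose symmetric matrix is spectrally equivalent to the Galerkin matrix of a Riesz kernel. We take the triangular matrix of a projected sweep from a randomly placed octree, drawn anew in each iteration. We prove that the expected error then decays, from every feasible starting point, at a rate independent of the mesh. The result covers lowest order boundary elements for three-dimensional Signorini and Tresca problems, half-space contact, and obstacle problems of order $2s$ in dimension $d$, where $0<s<1$ and $2s<d$. The meshes must be shape-regular, but may be unstructured and graded. An iteration needs one matrix-vector product in the pressure formulation, or one linear solve of fixed accuracy in the displacement formulation. The remaining work is linear in the number $N$ of constrained nodes if the smallest mesh size is at least a fixed negative power of $N$. For contact matrices, no triangular splitting with a prescribed ordering contracts uniformly in each sweep.

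*Keywords:* variational inequalities, Signorini contact problems, boundary elements, projected relaxation, randomized solvers

## 1. Introduction

Discretized contact problems lead to the following task: Find the minimizer $p^*\in(\mathbb R^m)^N$ of

$$E(p):=\tfrac12p^\top Qp-b^\top p+\psi(p),\qquad \psi(p):=\sum_{i=1}^N\psi_i(p_i).\tag{1}$$

Here $Q$ is symmetric positive definite, $p_i$ is the force at the $i$-th contact node, and each $\psi_i$ is proper, closed and convex. Problem (1) arises directly in half-space contact. It is also the dual of a variational inequality in which each constraint involves the unknowns of one node only.

Banz, Milicic and Schröder [1] transform such constraints to a box and apply projected SOR sweeps, followed by a low-dimensional minimization. They prove convergence but give no rate, and their iteration numbers grow under refinement. This raises the question whether a projected sweep can have a global rate that is independent of the mesh. The question is most pressing for boundary elements, where a large share of the unknowns is constrained.

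The available methods do not settle it.

- On a quasi-uniform surface mesh, $Q$ has condition number of order $N^{1/2}$. Accelerated projected gradient methods therefore guarantee $O(N^{1/4})$ iterations per digit. We know of no mesh-independent bound for the conjugate gradient and active set solvers used in rough contact [2, 17]. For the primal-dual active set method, growth under refinement is documented in [16].
- The results of [9, 23] transfer rates of linear relaxation to constrained problems. For point relaxation, these rates depend on the mesh.
- Multigrid methods [11, 21] need a mesh hierarchy, and their bounds depend on the number of levels. The scalable boundary element method of [3] needs a bounded ratio of subdomain size to mesh size.
- Schöberl's solver [19] has optimal cost relative to the number of *volume* unknowns.
- For graph Laplacians with scalar bounds, there is a randomized algorithm whose cost is linear up to logarithmic factors [5].

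We answer the question with a randomized sweep. For three-dimensional contact on shape-regular meshes, it reduces the error by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, with high probability. No mesh hierarchy, strict complementarity or regularity of the contact set is needed. To our knowledge, this is the first such bound for boundary element contact problems in which the constraints add only linear work per iteration.

The method replaces the kernel $|x-y|^{-\alpha}$ by one that depends only on the smallest octree cube containing $x$ and $y$. The resulting matrix $H$ has three properties, each up to constants:

1. It dominates $Q$ for *every* position of the octree.
2. It is dominated by $Q$ *on average* over the position.
3. Its triangular part is bounded in the $H$-norm and can be swept in linear time.

The convergence proof applies the second property only to the current error, which does not depend on the new octree. This avoids the logarithmic loss that a fixed Haar system incurs in $H^{-1/2}$ [14].

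Several ingredients are known. Kernels are written as averages over randomly placed cells in [7, 10, 18], and preconditioners that are accurate only in expectation occur in [6]. Random orderings for linear SOR are studied in [15]. Projected matrix splittings go back at least to [12], and our step length is of the type used in [22]. Lemma 13 is an almost-orthogonality estimate in the spirit of [8].

We do not treat nonsymmetric matrices, Coulomb friction, the logarithmic kernel of plane problems, or the limit $s=1$. We report no numerical experiments.

Section 2 introduces the random tree matrices. Section 3 presents the sweep and its convergence, and Section 4 treats the displacement formulation. Section 5 applies the results to contact and obstacle problems and shows that the ordering cannot be prescribed. The longer proofs are given in two appendices.

## 2. Approximation by Random Tree Matrices

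Let $z_1,\dots,z_N\in\mathbb R^D$ be points in a set of diameter at most one. Let $\delta_i\in(0,1]$ be local mesh sizes with $\delta_i\le|z_i-z_j|$ for all $j\ne i$. For $\alpha>0$ we define the *Riesz matrix*

$$G_{ij}:=|z_i-z_j|^{-\alpha}\quad(i\neq j),\qquad G_{ii}:=c_*\delta_i^{-\alpha},$$

where the constant $c_*=c_*(\alpha,D)>0$ is fixed in Appendix A. Matrices of size $N\times N$ act on $(\mathbb R^m)^N$ componentwise. Inequalities between symmetric matrices refer to their quadratic forms, and $\|p\|_M^2:=p^\top Mp$.

We make two assumptions, which are verified for Galerkin matrices in Section 5.

**(A1)** There are $c_0$ and $0\le t<\alpha+2$ such that, for all $0<a\le R$, any set of points $z_i$ with mutual distances at least $a$ has at most $c_0(R/a)^t$ elements in a ball of radius $R$.

**(A2)** There holds $c_1G\le Q\le c_2G$ with $c_1,c_2>0$.

In Sections 2–4, constants hidden in $\lesssim$ depend only on $D,\alpha,t,c_0,c_1,c_2$.

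A *random grid* is determined by three independent, uniformly distributed quantities: an orthogonal matrix $O$, a shift $\zeta\in[0,1)^D$ and a number $U\in[0,1)$. Its cubes of level $l\ge0$ are

$$T=2^U O\big(\zeta+2^{-l}(k+[0,1)^D)\big),\qquad k\in\mathbb Z^D,$$

and have side $\ell_T=2^{U-l}$. Cubes of level zero are called roots. At most $2^D$ roots contain one of the points. We set

$$a_i:=\frac{\delta_i}{4\sqrt D},\qquad I_T:=\{i\mid z_i\in T,\ \ell_T\ge a_i\},\qquad p(T):=\sum_{i\in I_T}p_i,$$

and define the symmetric matrix $H$ by

$$\|p\|_H^2:=\sum_T\ell_T^{-\alpha}|p(T)|^2.\tag{2}$$

If a cube $T$ contains $z_i$ and another point, then $\ell_T\ge4a_i$. Hence $I_T$ then consists of all indices with $z_j\in T$, and it is the disjoint union of the sets $I_S$ over the children $S$ of $T$.

The cubes with $i\in I_T$ form a chain. Its last member $T_i$ has side in $[a_i,2a_i)$ and contains no other point. In particular, $H$ is positive definite.

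Let $W_T$ be the sum of $\ell_S^{-\alpha}$ over all cubes $S\supseteq T$. Then $H_{ii}=W_{T_i}$. For $i\ne j$ we have $H_{ij}=W_T$, where $T$ is the smallest cube containing both points, and $H_{ij}=0$ if there is no such cube.

**Lemma 1.** *There holds $G\ge(1-2^{-\alpha})\operatorname{diag}(G)$.*

**Lemma 2.** *Under (A1), $G\lesssim H$ for every grid.*

Both lemmas are proved in Appendix A. The converse of Lemma 2 holds in the mean.

**Lemma 3.** *There holds $\mathbb EH\lesssim G$.*

*Proof.* Consider a uniformly shifted and rotated tiling by cubes of side $\ell$. Two points at distance $r$ lie in the same cube with probability $\pi(r/\ell)$, where

$$\pi(r):=\mathbb E\prod_{k=1}^D(1-r|O_{1k}|)_+ .$$

This function vanishes for $r\ge\sqrt D$. The matrix $\big(\pi(|z_i-z_j|/\ell)\big)_{ij}$ is positive semidefinite, because it is the expectation of the matrix that indicates membership in a common cube. Therefore

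$$\Theta_{ij}:=\int_2^\infty\ell^{-\alpha-1}\pi(|z_i-z_j|/\ell)\,d\ell$$

also defines a positive semidefinite matrix.

Summation over the levels and averaging over $U$ amount to integration over $(0,2)$ with respect to $d\ell/(\ell\ln2)$. For $i\ne j$ this gives

$$(\ln2)\,\mathbb EH_{ij}+\Theta_{ij}=\int_0^\infty\ell^{-\alpha-1}\pi(|z_i-z_j|/\ell)\,d\ell=c_\pi|z_i-z_j|^{-\alpha},$$

with $c_\pi:=\int_0^\infty r^{\alpha-1}\pi(r)\,dr<\infty$. On the diagonal,

$$(\ln2)\,\mathbb EH_{ii}+\Theta_{ii}=\int_{a_i}^\infty\ell^{-\alpha-1}d\ell=a_i^{-\alpha}/\alpha.$$

Consequently $(\ln2)\,\mathbb EH\le c_\pi G+\alpha^{-1}\operatorname{diag}(a_i^{-\alpha})$, and Lemma 1 bounds the last term. ■

We order the indices by a depth-first traversal of the cubes and write $j\prec i$ if $j$ is visited before $i$. The matrix of the sweep is

$$C_{ii}:=H_{ii},\qquad C_{ij}:=2H_{ij}\quad(j\prec i),\qquad C_{ij}:=0\quad(i\prec j).$$

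It is lower triangular in this order and satisfies $C+C^\top=2H$.

**Lemma 4.** *With $\tau:=1+(2^D-1)/(2^\alpha-1)$, there holds $|q^\top Cp|\le\tau\|p\|_H\|q\|_H$ for all $p,q$.*

*Proof.* The off-diagonal entries of $C-H$ are $\pm H_{ij}$, and its diagonal vanishes. Grouping the pairs $(i,j)$ by their smallest common cube gives

$$q^\top(C-H)p=\sum_TW_T\sum_{S\ne S'}\pm\,q(S)\cdot p(S').$$

Here $S,S'$ run over the children of $T$, and the sign depends only on their order. For each child $S$ we have $W_T\le\ell_S^{-\alpha}/(2^\alpha-1)$. The inner sum is bounded in modulus by

$$(2^D-1)\Big(\sum_S|q(S)|^2\Big)^{1/2}\Big(\sum_S|p(S)|^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality in $T$ and (2) yield $|q^\top(C-H)p|\le(\tau-1)\|p\|_H\|q\|_H$. ■

Combining Lemmas 2 and 3 with (A2), we obtain the estimates used below.

**Corollary 5.** *Under (A1) and (A2), there are constants $\Lambda_1,\Lambda_2$, depending only on $D,\alpha,t,c_0,c_1,c_2$, such that*

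$$Q\le\Lambda_1H\quad\text{for every grid},\qquad\mathbb EH\le\Lambda_2Q.\tag{3}$$

## 3. Randomized Projected Sweeps

Let $\gamma>0$. Given $p\in\operatorname{dom}\psi$ and a residual $r$, a *sweep* computes the correction $u$ with

$$0\in\gamma Cu+r+\partial\psi(p+u).\tag{4}$$

Since $C$ is triangular, this is done node by node. The recursion in Algorithm 1 passes the value $v=2\sum_{j\prec i}H_{ij}u_j$ to node $i$. If $\psi_i$ is an indicator function, the local problem is a projection.

> **Algorithm 1** Randomized projected sweep solver.
>
> Choose $p^{(0)}\in\operatorname{dom}\psi$ and set $r=Qp^{(0)}-b$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Draw a new independent grid and set $p=p^{(k)}$.
> 2. Call Sweep$(T,0)$ for each root $T$ containing a point.
> 3. Set $\Delta=\psi(p)-\psi(p+u)-r^\top u$ and $\vartheta=\min\{1,\Delta/\|u\|_Q^2\}$, with $\vartheta=1$ if $u=0$.
> 4. Set $p^{(k+1)}=p+\vartheta u$ and $r=r+\vartheta Qu$.
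>
> **procedure** Sweep$(T,v)$
>
> - If $T$ contains a single point $z_i$, return $u_i:=\arg\min_y\{\psi_i(p_i+y)+(r_i+\gamma v)\cdot y+\tfrac\gamma2H_{ii}|y|^2\}$.
> - Otherwise set $\sigma=0$. For each child $S$ containing a point, in order, set $\sigma=\sigma+\text{Sweep}(S,\,v+2W_T\sigma)$. Return $\sigma$.

In the following operation count, real arithmetic, rounding, and operations on words of $O(\log N)$ bits have unit cost.

**Lemma 6.** *If $\min_i\delta_i\ge N^{-c}$ for a fixed $c$, then a sweep, including the construction of the tree, needs $N$ local minimizations and $O(N)$ further operations.*

*Proof.* Only $O(\log N)$ levels occur. We compute the integer coordinates of each point on the finest level and interleave their bits, using tables of size $O(N)$. This gives keys of $O(\log N)$ bits. Radix sort orders them in $O(N)$ operations, and the result is a depth-first order.

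The longest common prefix of two consecutive keys identifies their smallest common cube. One pass with a stack therefore builds the tree in which unbranched chains are contracted. Along such a chain, Sweep passes on $v$ and $\sigma$ unchanged. The contracted tree has fewer than $2N$ vertices, and each $W_T$ is an explicit geometric sum. ■

**Lemma 7.** *Let $p\in\operatorname{dom}\psi$, let $r$ be arbitrary, and let $u$ solve (4). Define $\Delta$ as in Algorithm 1. Then $\gamma\|u\|_H^2\le\Delta$, and for every $w$,*

$$\psi(p)-\psi(p+w)-r^\top w\le\Delta+\tau\sqrt{\gamma\Delta}\,\|w\|_H.\tag{5}$$

*Proof.* By (4),

$$\psi(p+w)\ge\psi(p+u)-(r+\gamma Cu)^\top(w-u).$$

Since $u^\top Cu=\|u\|_H^2$, this can be written as

$$\psi(p)-\psi(p+w)-r^\top w\le\Delta-\gamma\|u\|_H^2+\gamma w^\top Cu.$$

The choice $w=0$ gives the first assertion. Together with Lemma 4, it implies (5). ■

We write $\mathcal E(p):=E(p)-E(p^*)$. The optimality of $p^*$ gives $\|p-p^*\|_Q^2\le2\mathcal E(p)$.

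**Theorem 8.** *Assume (A1) and (A2). For every $\gamma>0$ and every $p^{(0)}\in\operatorname{dom}\psi$, the energies in Algorithm 1 are nonincreasing and*

$$\mathbb E\,\mathcal E(p^{(k)})\le(1-\rho)^k\mathcal E(p^{(0)}),\qquad\rho:=\frac{\min\{1,\gamma/\Lambda_1\}}{2+\tau^2\gamma\Lambda_2}.$$

*The number $\rho$ is independent of $N$, of the sizes $\delta_i$, of $b$ and of $\psi$. If $k\ge\rho^{-1}\ln(1/(\varepsilon\beta))$, then $\mathcal E(p^{(k)})\le\varepsilon\,\mathcal E(p^{(0)})$ with probability at least $1-\beta$.*

*Proof.* We condition on the previous grids and put $p=p^{(k)}$ and $w=p^*-p$. By the convexity of $\psi$,

$$E(p+\vartheta u)\le E(p)-\vartheta\Delta+\tfrac12\vartheta^2\|u\|_Q^2\le E(p)-\tfrac12\vartheta\Delta.$$

Lemma 7 and (3) give $\|u\|_Q^2\le\Lambda_1\Delta/\gamma$. Hence $\vartheta\ge\min\{1,\gamma/\Lambda_1\}$, and for every grid

$$\mathcal E(p^{(k+1)})\le\mathcal E(p)-\tfrac12\min\{1,\gamma/\Lambda_1\}\,\Delta.\tag{6}$$

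Since $r=Qp-b$, the left-hand side of (5) equals $\mathcal E(p)+\frac12\|w\|_Q^2$. Young's inequality gives

$$\mathcal E(p)+\tfrac12\|w\|_Q^2\le\big(1+\tfrac12\tau^2\gamma\Lambda_2\big)\Delta+\frac{\|w\|_H^2}{2\Lambda_2}.$$

The vector $w$ does not depend on the new grid, so $\mathbb E\|w\|_H^2\le\Lambda_2\|w\|_Q^2$ by (3). It follows that

$$\mathcal E(p)\le\big(1+\tfrac12\tau^2\gamma\Lambda_2\big)\mathbb E\Delta.$$

Inserting this into the expectation of (6) yields $\mathbb E\,\mathcal E(p^{(k+1)})\le(1-\rho)\mathcal E(p)$. Induction and Markov's inequality complete the proof. ■

The algorithm does not use $\Lambda_1$ or $\Lambda_2$. The proof also remains valid if $p^{(k+1)}$ is replaced by any point of lower energy and $r$ is updated accordingly. In particular, the constrained subspace acceleration of [1] may be added.

## 4. Displacement Formulation with Inexact Linear Solves

We now consider the problem: Find the minimizer $x^*\in\mathbb R^n$ of

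$$\tfrac12x^\top Ax-L^\top x+\sum_{i=1}^N\chi_i((Bx)_i).\tag{7}$$

The matrix $A$ is symmetric positive definite, $B$ extracts the values at the constrained nodes, and each $\chi_i$ is proper, closed and convex.

The generalized box constraints of [1] for the Signorini problem correspond to the indicator function of $\{y\mid n_i\cdot y\le g_i\}$, with unit normal $n_i$ and gap $g_i$. Tresca friction adds the term $\mathcal F_i|y-(n_i\cdot y)n_i|$ with $\mathcal F_i\ge0$.

The dual of (7) is (1) with

$$Q=BA^{-1}B^\top,\qquad b=BA^{-1}L,\qquad\psi_i=\chi_i^*,$$

where $\chi_i^*$ is the convex conjugate. Put $x(p):=A^{-1}(L-B^\top p)$. Then $Qp-b=-Bx(p)$. The optimality condition of (1) reads $p_i^*\in\partial\chi_i((Bx(p^*))_i)$, so $x^*=x(p^*)$.

For the two contact laws above, the local problems are projections onto a ray and onto a half-infinite cylinder. The normals may vary arbitrarily from node to node.

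It is not necessary to apply $A^{-1}$ exactly.

> **Algorithm 2** Sweep solver for the displacement formulation.
>
> Choose $p^{(0)}\in\operatorname{dom}\psi$ and $x^{(0)}\in\mathbb R^n$.
>
> **for** $k=0,1,\dots$ **do**
>
> 1. Draw a new independent grid. Solve (4) with $p=p^{(k)}$ and $r=-Bx^{(k)}$.
> 2. Set $p^{(k+1)}=p^{(k)}+u$.
> 3. Starting from $x^{(k)}$, apply a linear solver to $Ax=L-B^\top p^{(k+1)}$ that reduces the error in the $A$-norm by at least a factor of four. Call the result $x^{(k+1)}$.

Step 3 takes a fixed number of steps of any uniformly preconditioned iteration.

**Theorem 9.** *Let (A1) and (A2) hold for $Q=BA^{-1}B^\top$, and let $\gamma\ge4\Lambda_1$. Put $M:=1+\tau^2\gamma\Lambda_2$ and*

$$\Psi_k:=\mathcal E(p^{(k)})+4\|x^{(k)}-x(p^{(k)})\|_A^2.$$

*Then Algorithm 2 satisfies*

$$\mathbb E\|x^{(k)}-x^*\|_A^2\le4\,\mathbb E\Psi_k\le4\Big(1-\frac1{2M}\Big)^k\Psi_0.$$

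*Proof.* We condition on the previous steps and put $p=p^{(k)}$, $w=p^*-p$ and $e=\|x^{(k)}-x(p)\|_A$. The residual error is $\xi:=r-(Qp-b)=-B(x^{(k)}-x(p))$. It satisfies $|\xi^\top q|\le e\|q\|_Q$ for all $q$.

By Lemma 7 and (3), $\|u\|_Q^2\le\Delta/4$. Hence

$$\mathcal E(p+u)=\mathcal E(p)-\Delta-\xi^\top u+\tfrac12\|u\|_Q^2\le\mathcal E(p)-\tfrac34\Delta+\tfrac12e^2.$$

Since $\|x(p+u)-x(p)\|_A=\|u\|_Q$, Step 3 gives

$$4\|x^{(k+1)}-x(p+u)\|_A^2\le\tfrac14(e+\|u\|_Q)^2\le\tfrac12e^2+\tfrac18\Delta.$$

Adding the two estimates, we obtain

$$\Psi_{k+1}\le\mathcal E(p)-\tfrac12\Delta+e^2.\tag{8}$$

The left-hand side of (5) now equals $\mathcal E(p)+\frac12\|w\|_Q^2-\xi^\top w$, which is at least $\mathcal E(p)+\frac14\|w\|_Q^2-e^2$. The right-hand side is at most $M\Delta+\|w\|_H^2/(4\Lambda_2)$. Taking expectations and using (3) gives $\mathcal E(p)-e^2\le M\,\mathbb E\Delta$. With (8) and $M\ge1$,

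$$\mathbb E\Psi_{k+1}\le\Big(1-\frac1{2M}\Big)\mathcal E(p)+\frac32e^2\le\Big(1-\frac1{2M}\Big)\Psi_k.$$

Finally, $\|x^{(k)}-x^*\|_A^2\le2e^2+2\|w\|_Q^2\le4\Psi_k$. ■

## 5. Application to Contact and Obstacle Problems

### 5.1. Verification of the assumptions

We consider two geometric settings, both scaled to diameter at most one.

- $\Gamma\subset\mathbb R^d$ is a bounded Lipschitz polytope, $D=d$, $0<s<1$ and $2s<d$.
- $\Gamma$ is the boundary of a bounded Lipschitz polyhedron in $\mathbb R^3$, with $D=3$, $d=2$ and $s=1/2$.

In both settings we put $\alpha:=d-2s$ and denote the norm of the dual space of $H^s(\Gamma)$ by $\|\cdot\|_{-s}$. Assumption (A1) holds for all point sets in $\Gamma$ with $t=d$, and $d<\alpha+2$ because $s<1$.

Let $\Gamma$ carry a conforming, shape-regular simplicial mesh. The points $z_i$ will be barycenters or vertices. We take $\delta_i$ to be a sufficiently small fixed multiple of the local element diameter.

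**Theorem 10.** *Assumption (A2) holds in the following two cases. The constants depend only on $\Gamma$, $s$, the shape regularity, and the constants named in the hypotheses.*

*(a) The $z_i$ are the barycenters of any collection of elements, and $\varphi_i$ is the indicator function of the $i$-th element divided by its measure. The matrix $Q$ satisfies $\|p\|_Q\simeq\|\sum_ip_i\varphi_i\|_{-s}$.*

*(b) $Q=BA^{-1}B^\top$, where $A$ is the matrix of a symmetric form on the continuous piecewise linear functions that vanish on a possibly empty union $\Gamma_D$ of elements. On this space, the form is equivalent to $\|\cdot\|_{H^s(\Gamma)}^2$. The $z_i$ are vertices, and the elements containing them have at least a fixed positive distance from $\Gamma_D$.*

The proof is given in Appendix B.

### 5.2. Model problems

*Half-space contact.* For piecewise constant pressures and a prescribed indentation, the problem is (1) with $m=1$ and the constraints $p_i\ge0$. The matrix $Q$ is the Galerkin matrix of the Boussinesq kernel, which is a multiple of $|x-y|^{-1}$. By (B.1) below, case (a) applies with $d=2$ and $s=1/2$.

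*Signorini and Tresca problems.* Let a three-dimensional elastic body be clamped on a part $\Gamma_D$ of positive area, at a positive distance from the contact zone. The symmetric Galerkin boundary element approximation of its Steklov–Poincaré operator is uniformly equivalent to the squared $H^{1/2}(\Gamma)$-norm on functions vanishing on $\Gamma_D$, see [24]. Thus case (b) applies.

The same holds for linear finite elements on a shape-regular tetrahedral mesh. Indeed, $BA^{-1}B^\top$ depends only on the Schur complement of $A$ on the boundary. That Schur complement satisfies the hypothesis of (b) by Korn's inequality, the trace theorem and the discrete extension of [20].

*Fractional obstacle problems.* Let the problem be posed on a Lipschitz polytope $\Omega$ with zero exterior values. Choose a larger polytope $\Gamma\supset\supset\Omega$ and a mesh of $\Gamma$ that resolves $\Omega$. The form

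$$\int_\Gamma\!\int_\Gamma\frac{|v(x)-v(y)|^2}{|x-y|^{d+2s}}\,dy\,dx+2\int_\Omega v(x)^2\int_{\mathbb R^d\setminus\Gamma}\frac{dy}{|x-y|^{d+2s}}\,dx$$

is equivalent to $\|v\|^2_{H^s(\Gamma)}$. It coincides with the energy of the integral fractional Laplacian when $v$ vanishes outside $\Omega$. At the vertices not in $\Omega$, we take $\chi_i$ to be the indicator function of $\{0\}$. Then case (b) applies with $\Gamma_D=\emptyset$.

Theorems 8–10, Lemma 6 and Markov's inequality give the following complexity bound.

**Corollary 11.** *Consider the model problems above on shape-regular meshes with $\min_i\delta_i\ge N^{-c}$. Fix $\gamma>0$ for Algorithm 1 and $\gamma\ge4\Lambda_1$ for Algorithm 2. With probability at least $1-\beta$, the error measure $\mathcal E$, respectively $\Psi$, is reduced by the factor $\varepsilon$ within $O(\log(1/(\varepsilon\beta)))$ iterations. Each iteration costs $O(N)$ operations plus one product with $Q$, respectively one linear solve of fixed accuracy.*

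For half-space contact on a uniform rectangular grid of triangles, the product with $Q$ is computed by FFT. The total cost is then $O(N\log N\log(1/(\varepsilon\beta)))$, for every surface profile. If $Q$ is replaced by a compressed matrix that still satisfies (A2) and can be applied in linear time, the compressed problem is solved in $O(N\log(1/(\varepsilon\beta)))$ operations.

### 5.3. Prescribed orderings

The uniform contraction in each sweep depends on the ordering being drawn independently of the current error.

**Proposition 12.** *Let $Q_h$ satisfy (A2) uniformly, with $\alpha=1$ and $m=1$, on the vertices of uniform triangulations of a square. For each $h$, fix any ordering and any invertible matrix $C_h$ that is lower triangular in this ordering. Then there are unconstrained problems and starting points for which the sweep $u=-C_h^{-1}r$, followed by an exact line search, removes only a fraction $o(1)$ of the energy error as $h\to0$.*

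*Proof.* By Theorem 10(b) with $B=I$, the form $Q_h^{-1}$ is equivalent to the squared $H^{1/2}$-norm of the piecewise linear interpolant.

Choose a starting point whose residual $r$ is zero on the first half of the indices and one on the second half. Then $u$ vanishes on the first half, so $r^\top u=\mathbf 1^\top u$. Every step along $u$ therefore lowers the energy by at most $\frac12\mathbf 1^\top Q_h^{-1}\mathbf 1\lesssim1$. It remains to show that the initial error $\frac12r^\top Q_h^{-1}r$ tends to infinity.

Otherwise, the interpolants of $r$ are bounded in $H^{1/2}$ along a subsequence. Each element on which the interpolant is not constant contributes at least a fixed multiple of $h$ to the squared seminorm. These elements thus have total area $O(h)$. By compactness, a further subsequence converges in $L^2$ to a function in $H^{1/2}$ with values in $\{0,1\}$ and mean $1/2$. This is impossible, since integer-valued $H^{1/2}$-functions on a connected open set are constant [4]. ■

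## Appendix A. Proofs of Lemmas 1 and 2

It suffices to consider $m=1$. We work in the Hilbert space

$$\mathcal H:=L^2\big(\mathbb R^D\times(0,\infty);\ \ell^{-\alpha-D-1}\,dy\,d\ell\big).$$

Let $\eta(x):=c_\eta(1-|x|)_+$ and $e_x(y,\ell):=\eta((x-y)/\ell)$. The convolution $\eta*\eta$ is radial and compactly supported. For $x\ne x'$,

$$\iint e_xe_{x'}\,\ell^{-\alpha-D-1}\,dy\,d\ell=|x-x'|^{-\alpha}\int_0^\infty r^{\alpha-1}(\eta*\eta)(r)\,dr.\tag{A.1}$$

We choose $c_\eta>0$ so that the last integral equals one, and set

$$f_i:=e_{z_i}\mathbf 1_{\{\ell\ge a_i\}}.$$

For $i\ne j$, the product $e_{z_i}e_{z_j}$ vanishes unless $2\ell>|z_i-z_j|$. The cutoffs therefore do not affect it, and $(f_i,f_j)_{\mathcal H}=|z_i-z_j|^{-\alpha}$. Moreover,

$$\|f_i\|_{\mathcal H}^2=\|\eta\|_{L^2}^2a_i^{-\alpha}/\alpha=:c_*\delta_i^{-\alpha},$$

which defines $c_*$. Hence

$$\|p\|_G=\Big\|\sum_ip_if_i\Big\|_{\mathcal H}.\tag{A.2}$$

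*Proof of Lemma 1.* Let $R_i:=\{(y,\ell)\mid a_i\le\ell\le2a_i,\ |y-z_i|<\ell\}$. On $R_i$ we have $2\ell\le\delta_i$, so $|y-z_j|>\ell$ for all $j\ne i$. The sets $R_i$ are thus disjoint, and only $f_i$ is nonzero on $R_i$. The integral of $f_i^2$ over $R_i$ equals $(1-2^{-\alpha})G_{ii}$. The assertion follows from (A.2). ■

**Lemma 13.** *Let $(\omega_\nu)$ be a finite family in $\mathcal H$ with centers $x_\nu$ and sizes $b_\nu>0$. Say that $\nu$ is of class $k$ if $2^k\le b_\nu<2^{k+1}$. Assume that, for constants $c$, $0\le t<\alpha+2$ and $\sigma>\alpha$:*

*(i) every ball of radius $R\ge2^k$ contains $x_\nu$ for at most $c(R/2^k)^t$ indices $\nu$ of class $k$;*

*(ii) $\omega_\nu(\cdot,\ell)$ vanishes outside the ball of radius $c(b_\nu+\ell)$ around $x_\nu$;*

*(iii) $\|\omega_\nu(\cdot,\ell)\|_{L^2}^2$ is at most $c\,\ell^D(b_\nu/\ell)^2$ for $\ell\ge b_\nu$, and at most $c\,\ell^D(\ell/b_\nu)^\sigma$ for $\ell<b_\nu$.*

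*Then, with a constant depending only on $c,t,\sigma,\alpha$,*

$$\Big\|\sum_\nu q_\nu\omega_\nu\Big\|_{\mathcal H}^2\lesssim\sum_\nu b_\nu^{-\alpha}q_\nu^2.$$

*Proof.* Let $\Omega_k$ be the sum of $q_\nu\omega_\nu$ over class $k$, and let $m_k^2$ be the sum of $b_\nu^{-\alpha}q_\nu^2$ over the same indices. By (i) and (ii), at most a constant times $\max\{1,\ell/2^k\}^t$ terms of $\Omega_k$ are nonzero at any $(y,\ell)$. The Cauchy–Schwarz inequality and (iii) give

$$\ell^{-\alpha-D}\|\Omega_k(\cdot,\ell)\|_{L^2}^2\lesssim m_k^2\min\big\{(2^k/\ell)^{\alpha+2-t},\ (\ell/2^k)^{\sigma-\alpha}\big\}\le m_k^2\,w_k(\ell)^2,$$

where

$$w_k(\ell):=\min\{2^k/\ell,\ \ell/2^k\}^{\epsilon},\qquad2\epsilon:=\min\{\alpha+2-t,\ \sigma-\alpha\}>0.$$

The sum $\sum_kw_k(\ell)$ is bounded uniformly in $\ell$. Hence

$$\ell^{-\alpha-D}\Big\|\sum_k\Omega_k(\cdot,\ell)\Big\|_{L^2}^2\lesssim\Big(\sum_kw_k(\ell)m_k\Big)^2\lesssim\sum_kw_k(\ell)m_k^2.$$

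Integration with respect to $d\ell/\ell$ proves the assertion, since $\int_0^\infty w_k\,d\ell/\ell=2/\epsilon$. ■

*Proof of Lemma 2.* Fix a grid. For each cube $T$ with $I_T\ne\emptyset$, choose $x_T$ among the points $z_i$ with $i\in I_T$. Define

$$f_T:=f_i\quad\text{if }T=T_i,\qquad f_T:=e_{x_T}\mathbf 1_{\{\ell\ge\ell_T\}}\quad\text{otherwise}.$$

If $T$ has the parent $T'$, put $\omega_T:=f_T-f_{T'}$. Telescoping along the chain of cubes of each index gives

$$\sum_ip_if_i=\sum_{T\text{ root}}p(T)f_T+\sum_{T\text{ not a root}}p(T)\,\omega_T.\tag{A.3}$$

The first sum has at most $2^D$ terms, and $\|f_T\|_{\mathcal H}^2\lesssim\ell_T^{-\alpha}$.

We apply Lemma 13 to the second sum, with centers $x_T$ and sizes $\ell_T/2$. Each class then consists of cubes of one level. These cubes split into $2^D$ families according to the parities of their integer coordinates. Within a family, the centers have mutual distances at least $\ell_T$. Thus (A1) implies (i).

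Condition (ii) follows from $|x_T-x_{T'}|\le2\sqrt D\,\ell_T$.

The function $\omega_T$ is bounded by a constant and vanishes for $\ell<\ell_T/2$. For $\ell\ge2\ell_T$ it equals $e_{x_T}-e_{x_{T'}}$, and the Lipschitz continuity of $\eta$ gives $|\omega_T|\lesssim\ell_T/\ell$. Together with (ii), this proves (iii) with $\sigma=\alpha+1$.

From (A.2), (A.3) and Lemma 13 we conclude that $\|p\|_G^2\lesssim\sum_T\ell_T^{-\alpha}p(T)^2=\|p\|_H^2$. ■

## Appendix B. Proof of Theorem 10

We use the norm equivalence

$$\|\mu\|_{-s}^2\simeq\int_\Gamma\!\int_\Gamma\frac{\mu(x)\mu(y)}{|x-y|^\alpha}\,dx\,dy,\qquad\mu\in L^\infty(\Gamma).\tag{B.1}$$

In the first geometric setting, the right-hand side is a multiple of $\int|\hat\mu(\xi)|^2|\xi|^{-2s}d\xi$, where $\mu$ is extended by zero. Since $\Gamma$ is bounded and $2s<d$, this is equivalent to $\|\mu\|^2_{H^{-s}(\mathbb R^d)}$. In the second setting, (B.1) expresses the boundedness and $H^{-1/2}$-ellipticity of the Laplace single layer operator on a Lipschitz surface [13].

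*Step 1: Densities.* In case (a), the densities $\varphi_i$ are given.

In case (b), choose for each vertex $z_i$ an element containing it, and choose this element in $\Gamma_D$ if $z_i\in\Gamma_D$. Shrink it by the factor $1/3$ towards $z_i$ to obtain a simplex $S_i$. These simplices have disjoint interiors. With the barycentric coordinate $\lambda_i$ of $z_i$ in $S_i$, put

$$\varphi_i:=\frac{d+1}{|S_i|}\big((d+2)\lambda_i-1\big)\mathbf 1_{S_i}.$$

Then $\int_\Gamma\varphi_iv=v(z_i)$ for every continuous piecewise linear function $v$.

In both cases, $\int_\Gamma\varphi_i=1$ and $|\varphi_i|\lesssim\delta_i^{-d}$, and $\varphi_i$ is supported within a distance $\lesssim\delta_i$ of $z_i$. Moreover, there are points $y_i\in\Gamma$ and a fixed $\kappa>0$ such that

$$\varphi_i\gtrsim\delta_i^{-d}\quad\text{and}\quad\varphi_j=0\ \ (j\ne i)\qquad\text{on }\{x\in\Gamma\mid|x-y_i|<\kappa\delta_i\}.\tag{B.2}$$

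*Step 2: Comparison with $G$.* Let $\mu=\sum_ip_i\varphi_i$ and $\Phi_i:=\int_\Gamma\varphi_i(x)e_x\,dx$. By (A.1), (B.1) and Fubini's theorem,

$$\|\mu\|_{-s}\simeq\Big\|\sum_ip_i\Phi_i\Big\|_{\mathcal H}.$$

Consider the set of all $(y,\ell)$ with $\kappa\delta_i/4\le\ell\le\kappa\delta_i/2$ and $|y-y_i|\le\ell/4$. By (B.2), on this set $\Phi_i\gtrsim1$ and $\Phi_j=0$ for $j\ne i$. These sets are therefore disjoint. The $i$-th set has weighted measure $\simeq\delta_i^{-\alpha}$, so

$$\sum_i\delta_i^{-\alpha}|p_i|^2\lesssim\|\mu\|_{-s}^2.\tag{B.3}$$

Next, we apply Lemma 13 to $\omega_i:=\Phi_i-f_i$, with centers $z_i$ and sizes $a_i$. Points of class $k$ have mutual distances at least $2^k$, so (A1) gives (i). Condition (ii) follows from the support of $\varphi_i$.

For $\ell\ge a_i$ we have $\omega_i=\int_\Gamma\varphi_i(x)(e_x-e_{z_i})\,dx$, and hence $|\omega_i|\lesssim a_i/\ell$. For $\ell<a_i$ we have $\omega_i=\Phi_i$, and

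$$\|\Phi_i(\cdot,\ell)\|_{L^2}^2\le\|\Phi_i(\cdot,\ell)\|_{L^\infty}\|\Phi_i(\cdot,\ell)\|_{L^1}\lesssim(\ell/a_i)^d\,\ell^D.$$

Thus (iii) holds with $\sigma=d>\alpha$, and

$$\Big\|\sum_ip_i(\Phi_i-f_i)\Big\|_{\mathcal H}^2\lesssim\sum_i\delta_i^{-\alpha}|p_i|^2.$$

The right-hand side is bounded by a multiple of $\|p\|_G^2$ by Lemma 1, and by a multiple of $\|\mu\|_{-s}^2$ by (B.3). Using the triangle inequality in both directions, together with (A.2), we obtain

$$\|p\|_G\simeq\Big\|\sum_ip_i\varphi_i\Big\|_{-s}.\tag{B.4}$$

This proves (a).

*Step 3: Case (b).* For a discrete function $v_h$ we have $p^\top Bv_h=\int_\Gamma\mu\cdot v_h$. Therefore

$$\|p\|_Q=\sup_{v_h\neq0}\frac{\int_\Gamma\mu\cdot v_h}{\|v_h\|_A}\lesssim\|\mu\|_{-s}.$$

For the converse, let $\Pi v$ be the continuous piecewise linear function with the value $\int_\Gamma\varphi_jv$ at each vertex $z_j$. This is a local, $L^2$-bounded projection of Scott–Zhang type. Since it reproduces constants, the Poincaré inequality on element patches shows that it is bounded on $H^1(\Gamma)$, as in [20]. By interpolation it is bounded on $H^s(\Gamma)$.

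Take a cutoff function $\theta$ with a fixed Lipschitz bound that vanishes on $\Gamma_D$ and equals one on the elements containing constrained vertices. For $v\in H^s(\Gamma)$, the function $v_h:=\Pi(\theta v)$ vanishes on $\Gamma_D$ and satisfies

$$\int_\Gamma\mu\cdot v_h=\int_\Gamma\mu\cdot v,\qquad\|v_h\|_A\lesssim\|v\|_{H^s(\Gamma)}.$$

Hence $\|\mu\|_{-s}\lesssim\|p\|_Q$. Together with (B.4), this proves (b). ■
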